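\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mmark}{\mathrm{M}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Optimal Dividends and Liquidation under an Omega Clock:\\ Verification by Rounding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

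\begin{document}
\maketitle

\begin{abstract}
We consider a firm with spectrally negative L\'evy surplus that pays dividends, may liquidate voluntarily, and risks termination by an Omega clock while in distress. Xu, Li, Xu and Palmowski proved that every regular barrier stochastic solution of this problem equals the value function, determines an optimal policy, and is therefore unique. We give a short proof of their theorem without stochastic calculus. Cumulative dividends are rounded to multiples of $\eps$, and optional sampling between payments gives a telescoping inequality that bounds every admissible policy. For the barrier policy, lowering the surplus by $2\eps$ turns the same inequality into an equality, which proves attainment. The argument is the same with or without a Gaussian component. It needs only a finite mean for the surplus, and it uses no derivative of the solution except at the barrier.
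\end{abstract}

\noindent\textbf{Keywords:} Dividend barrier, liquidation, Omega clock, stochastic solution, optional sampling

\section{Introduction}\label{sec:intro}

A firm whose capital falls below a regulatory level is often allowed to keep trading, at a risk of closure that grows with the time spent there. Its shareholders must then decide how much to distribute and whether to wind up the business before the regulator does. A natural policy pays out all surplus above a barrier and liquidates on first entry to a given set. This paper concerns the proof that such a policy is optimal among all admissible ones.

Dividend optimization goes back to \citet{DF57}. For spectrally negative L\'evy surplus, \citet{APP07} and \citet{L08} gave conditions for the optimality of a barrier. Bankruptcy at a surplus-dependent rate was introduced by \citet{AGS11}, and \citet{MR24} established barrier optimality in the L\'evy version of that model, with a verification based on the Meyer--It\^o formula. Since value functions in these problems need not be smooth, \citet{APP15} worked with stochastic solutions, which are defined by martingale and supermartingale properties; see also \citet{BS12}.

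\citet{XLXP26} combine Omega termination with voluntary liquidation and a solvency floor on dividends. Their main result, Theorem~6.4, identifies every regular barrier stochastic solution with the value function and exhibits an optimal policy. Their proof first converts the supermartingale hypothesis into a generator inequality by Dynkin's formula. It then applies the Meyer--It\^o formula to the controlled surplus, once for the upper bound (their Theorem~5.7) and once for attainment (their Proposition~6.3). Each application splits into two cases. With a Gaussian component, the points where the solution is not smooth are handled through local times and occupation densities. Without one, they are handled through a level-set identity and a boundary equation at the barrier. We know of no other proof of the theorem.

Our approach rests on approximating dividends by lump sums, which is a familiar idea. The closest precedent is the shifting lemma of \citet{APP15}, also used by \citet{EP21}. It transfers a supermartingale property from the uncontrolled to the controlled surplus by freezing the dividends on a time grid. Lump sums of a fixed small size underlie the numerical scheme of \citet{AM21}, and \citet{RZ07} evaluate a barrier policy through upper and lower bounds built from exit problems near the barrier. The limit of stopping times in Section~\ref{sec:barrier} is a classical device from optimal stopping; see \citet[Chapter~I]{PS06}.

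We add three things to this work.

First, we discretize the amount paid instead of time. On a time grid, a postponed payment may fall due when the surplus is below the solvency floor, where the hypotheses give no control of its effect. When amounts are rounded, every lump is paid at a moment when the original policy is paying, so the floor is respected. Rounding down also raises the surplus and so can only slow the Omega clock. The discontinuity of the killing rate then plays no role.

Second, the same computation proves attainment. The rounded barrier policy, started $2\eps$ lower, stays strictly below the barrier, where the solution is harmonic away from the liquidation set. The supermartingale inequalities become equalities, and the comparison of clocks is reversed, as required. No calculus for the reflected process is needed.

Third, the theorem holds under weaker assumptions. We do not use the piecewise smoothness of the solution, its pointwise equations, the concavity of the liquidation payoff, or complete monotonicity of the L\'evy density. The jumps may have infinite variation.

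Section~\ref{sec:model} sets up the problem. Section~\ref{sec:prelim} proves the telescoping inequality. Section~\ref{sec:verification} deduces the upper bound, and Section~\ref{sec:barrier} deduces attainment and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes. The appendix proves a corollary that the main result does not use.

\section{The Model and the Control Problem}\label{sec:model}

Let $X$ be a L\'evy process without positive jumps, with Gaussian coefficient $\sigma\ge0$ and with L\'evy measure $\nu$ on $(0,\infty)$ for the sizes of its downward jumps. It starts from $x$ under $\Prob_x$, and $(\mathcal F_t)_{t\ge0}$ is its augmented natural filtration. Fix a discount rate $r>0$, a termination intensity $q\ge0$ and a solvency threshold $y>0$, and put
\[
\omega(u):=r+q\one_{\{u<y\}},\qquad u\in\R .
\]
Note that $\omega$ is non-increasing. Let $g:\R\to\R$ be the liquidation payoff. Our two standing conditions follow from Assumptions (A.1)--(A.2) of \citet{XLXP26}.

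\begin{quote}
\textbf{(H.1)} The function $g$ is continuous and of at most affine growth.

\textbf{(H.2)} $\int_{[1,\infty)}z\,\nu(\dif z)<\infty$; equivalently, $\E_0|X_1|<\infty$.
\end{quote}

A dividend strategy is a non-decreasing, c\`adl\`ag, predictable process $D$ with $D_{0-}=0$. Its surplus, cumulative discount and discounted payout are
\[
U^D_t:=X_t-D_t,\qquad A^D_t:=\int_0^t\omega(U^D_s)\,\dif s,\qquad \Pi^D_t:=\int_{[0,t]}e^{-A^D_s}\,\dif D_s .
\]
We omit the superscript when $D$ is fixed, and write $A^0$ when $D\equiv0$. The strategy is admissible, written $D\in\mathcal D(y)$, if
\begin{equation}\label{eq:admissible}
\int_{[0,\infty)}\one_{\{U_s<y\}}\,\dif D_s=0\qquad\text{a.s.}
\end{equation}
Let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times. With the exponential trigger of the Omega clock integrated out, the payoff of $(D,\tau)$ and the value function are
\[
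J(x;D,\tau):=\E_x\left[\int_{[0,\tau)}e^{-A_s}\,\dif D_s+e^{-A_\tau}g(U_\tau)\one_{\{\tau<\infty\}}\right],\qquad
V(x):=\sup_{D\in\mathcal D(y),\,\tau\in\mathcal T}J(x;D,\tau).
\]

For $b\ge y$, the barrier strategy and its surplus are
\[
D^b_t:=\sup_{s\le t}(X_s-b)^+,\qquad Y^b_t:=X_t-D^b_t\le b .
\]
After the initial payment $(x-b)^+$, the process $D^b$ is continuous and grows only when $Y^b=b$, so it is admissible. As in \citet{XLXP26}, we fix an auxiliary family $\mathcal D^{\Mmark}(y)\subseteq\mathcal D(y)$ that contains the zero strategy and every $D^b$ with $b>y$. The supremum of $J$ over $\mathcal D^{\Mmark}(y)\times\mathcal T$ is denoted by $V^{\Mmark}$.

We use three textbook facts about $X$. The first is the strong Markov property. The second is quasi-left-continuity: if stopping times $\theta_n$ increase to a bounded time $\theta$, then $X_{\theta_n}\to X_\theta$ a.s.\ \citep[Chapter~I]{B96}. The third is that $X^*_t:=\sup_{s\le t}|X_s|$ is integrable under \textbf{(H.2)} \citep[Theorem~25.18]{S99}. Adding up the increments over unit intervals then gives
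\begin{equation}\label{eq:moment}
\E_x[X^*_t]\le C(1+t),\qquad t\ge0 .
\end{equation}
Throughout, $C$ denotes a finite constant that does not depend on $t$ and may change from line to line.

\section{Preliminaries on Superharmonic Functions and Rounded Dividends}\label{sec:prelim}

We begin with two properties that involve only the uncontrolled surplus. For a compact interval $I$, let $\tau_I:=\inf\{t\ge0:X_t\notin I\}$.

\begin{definition}\label{def:harmonic}
Let $h:\R\to\R$ be continuous and of at most affine growth, and put $M_t:=e^{-A^0_t}h(X_t)$. We call $h$ \emph{superharmonic} if $(M_{t\wedge\tau_I})_{t\ge0}$ is a $\Prob_x$-supermartingale for every compact interval $I$ and every $x\in I$. We call $h$ \emph{harmonic on} a set $K$ if this process is a martingale whenever $x\in I\subset K$.
\end{definition}

For $\eta>0$, write $K_\eta:=\{u:[u-\eta,u+\eta]\subset K\}$. The first lemma removes the localization from Definition~\ref{def:harmonic}.

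\begin{lemma}\label{lem:sampling}
Let $h$ be superharmonic. Then $h\ge0$, and for all $c\in\R$ and all bounded stopping times $\alpha\le\beta$,
\begin{equation}\label{eq:sampling}
\E_x\left[e^{-\int_\alpha^\beta\omega(X_s-c)\,\dif s}\,h(X_\beta-c)\,\middle|\,\mathcal F_\alpha\right]\le h(X_\alpha-c).
\end{equation}
Equality holds if $h$ is harmonic on $K$ and, for some constant $\eta>0$, we have $X_s-c\in K_\eta$ whenever $\alpha\le s<\beta$.
\end{lemma}

\begin{proof}
By translating the starting point we may take $c=0$. Since $\sup_{s\le t}|M_s|\le C(1+X^*_t)$, letting $I\uparrow\R$ shows that $M$ is a supermartingale. Optional sampling gives \eqref{eq:sampling}. Also $h(x)\ge\E_x[M_t]\ge-Ce^{-rt}(1+t)$ for every $t$, so $h\ge0$.

For the equality, choose a constant $t\ge\beta$ and define
\[
\alpha_0:=\alpha,\qquad \rho_n:=\inf\{s\ge\alpha_n:|X_s-X_{\alpha_n}|>\eta\},\qquad \alpha_{n+1}:=\rho_n\wedge\beta .
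\]
On $\{\alpha_n<\beta\}$ we have $X_{\alpha_n}\in K_\eta$. On this event, harmonicity and the strong Markov property, followed by optional sampling, give
\[
M_{\alpha_n}=\E_x[M_{\rho_n\wedge(\alpha_n+t)}\mid\mathcal F_{\alpha_n}]\le\E_x[M_{\alpha_{n+1}}\mid\mathcal F_{\alpha_n}]\le M_{\alpha_n}.
\]
On $\{\alpha_n=\beta\}$ we have $\alpha_{n+1}=\alpha_n$. Hence $\E_x[M_{\alpha_n}\mid\mathcal F_\alpha]=M_\alpha$ for all $n$. A c\`adl\`ag path makes only finitely many successive moves of size at least $\eta$ in $[0,t]$, so $\alpha_n=\beta$ eventually. Dominated convergence finishes the proof.
\end{proof}

Next we round the dividends. Given $D\in\mathcal D(y)$ and $\eps>0$, put $T_0:=0$ and
\[
T_k:=\inf\{t\ge0:D_t>k\eps\}\quad(k\ge1),\qquad N_t:=\#\{k\ge1:T_k\le t\}.
\]
The process $\eps N$ pays $\eps$ at each of the stopping times $T_1\le T_2\le\cdots$. Several of these may coincide, and some may be zero or infinite.

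\begin{lemma}\label{lem:rounding}
Almost surely, for all $t\ge0$:
\begin{enumerate}
\item[(i)] $0\le D_t-\eps N_t\le\eps$;
\item[(ii)] $0\le\Pi_t-\eps\sum_{k=1}^{N_t}e^{-A_{T_k}}\le\eps$;
\item[(iii)] $X_{T_k}-k\eps\ge y$ for $1\le k\le N_t$. In particular, $\eps N_t\le X^*_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $D_t>k\eps$ then $T_k\le t$, and if $T_k\le t$ then $D_t\ge k\eps$. This gives (i). By integration by parts, the difference in (ii) equals
\[
e^{-A_t}(D_t-\eps N_t)+\int_0^t(D_s-\eps N_s)\,\dif(-e^{-A_s}),
\]
which is an average of numbers in $[0,\eps]$. For (iii), the measure $\dif D$ charges $[T_k,T_k+\eta]$ for every $\eta>0$. By \eqref{eq:admissible}, each such interval contains a time at which $U\ge y$. Right-continuity gives $y\le U_{T_k}\le X_{T_k}-k\eps$.
\end{proof}

For a shift $a\ge0$, define the rounded surplus and its discount factor by
\[
Z_t:=X_t-a-\eps N_t,\qquad R_t:=e^{-\int_0^t\omega(Z_s)\,\dif s}.
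\]
Put $c_k:=a+k\eps$. On $\{T_k<\infty\}$, the $k$th payment lowers the value of $h$ by
\[
d_k:=h(X_{T_k}-c_{k-1})-h(X_{T_k}-c_k),\qquad k\ge1 .
\]
Both halves of the main theorem come from the following inequality.

\begin{proposition}[Telescoping inequality]\label{prop:telescope}
Let $h$ be superharmonic, and suppose that $d_k\ge0$ whenever $T_k<\infty$. For every bounded stopping time $\theta$,
\begin{equation}\label{eq:telescope}
h(x-a)\ge\E_x\left[R_\theta h(Z_\theta)+\sum_{k=1}^{N_\theta}R_{T_k}d_k\right].
\end{equation}
Equality holds if $h$ is harmonic on $K$ and, for some constant $\eta>0$, we have $Z_s\in K_\eta$ for all $s<\theta$.
\end{proposition}

\begin{proof}
Let $\theta_k:=T_k\wedge\theta$. For $\theta_k\le s<\theta_{k+1}$ we have $Z_s=X_s-c_k$, so Lemma~\ref{lem:sampling} gives
\[
\E_x\left[R_{\theta_{k+1}}h(X_{\theta_{k+1}}-c_k)-R_{\theta_k}h(X_{\theta_k}-c_k)\right]\le0 .
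\]
The expression in brackets vanishes when $k>N_\theta$. Summing over $0\le k\le n$ and writing $m:=n\wedge N_\theta$, we obtain
\[
h(x-a)\ge\E_x\left[R_{\theta_{m+1}}h(X_{\theta_{m+1}}-c_m)+\sum_{k=1}^{m}R_{T_k}d_k\right].
\]
Under the additional hypothesis, both displays are equalities. Now let $n\to\infty$. The sum converges monotonically. The first term equals $R_\theta h(Z_\theta)$ once $n\ge N_\theta$, and by Lemma~\ref{lem:rounding}(iii) it is dominated by the integrable variable $C(1+X^*_\theta)$.
\end{proof}

\section{Supersolution Verification}\label{sec:verification}

The choice $a=0$ bounds the payoff of every admissible policy.

\begin{theorem}\label{thm:upper}
Let $h$ be superharmonic, and suppose that
\begin{equation}\label{eq:super}
h\ge g\ \text{ on }\R,\qquad h(u)-h(z)\ge u-z\ \text{ for }u\ge z\ge y .
\end{equation}
Then $h\ge V$.
\end{theorem}

\begin{proof}
Fix $(D,\tau)\in\mathcal D(y)\times\mathcal T$ and $t>0$. Take $a=0$ and $\theta=t\wedge\tau$. Lemma~\ref{lem:rounding}(iii) and \eqref{eq:super} give $d_k\ge\eps$. Lemma~\ref{lem:rounding}(i) gives $U\le Z\le U+\eps$, and hence $R\ge e^{-A}$, because $\omega$ is non-increasing. Since $h\ge0$, inequality \eqref{eq:telescope} and Lemma~\ref{lem:rounding}(ii) yield
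\[
h(x)\ge\E_x\left[e^{-A_\theta}h(Z_\theta)+\Pi_\theta\right]-\eps .
\]
As $\eps\downarrow0$ we have $Z_\theta\to U_\theta$, so Fatou's lemma gives
\[
h(x)\ge\E_x\left[e^{-A_\tau}h(U_\tau)\one_{\{\tau\le t\}}+\Pi_{t\wedge\tau}\right].
\]
Let $t\to\infty$ by monotone convergence and use $h\ge g$. This gives $h(x)\ge J(x;D,\tau)$.
\end{proof}

Although the main theorem does not need it, we also record the analytic form of this bound. When $\int_{(0,\infty)}z\,\nu(\dif z)<\infty$, the generator of $X$ can be written, for a constant drift $\delta$, as
\[
\mathcal Lf(u)=\delta f'(u)+\frac{\sigma^2}{2}f''(u)+\int_{(0,\infty)}[f(u-z)-f(u)]\,\nu(\dif z).
\]

\begin{corollary}\label{cor:generator}
Suppose that $\int_{(0,\infty)}z\,\nu(\dif z)<\infty$. Let $h$ be locally Lipschitz and of at most affine growth. If \eqref{eq:super} holds and $\mathcal Lh\le\omega h$ in the sense of distributions, then $h\ge V$.
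\end{corollary}

\begin{proof}
See Appendix~\ref{app:generator}, which also explains why this contains Theorem~5.7 of \citet{XLXP26}.
\end{proof}

\section{Barrier Attainment and Uniqueness}\label{sec:barrier}

The choice $a=2\eps$ gives the reverse bound for a barrier policy. At the barrier we require
\begin{equation}\label{eq:barrier}
h'(b-)=1,\qquad h(u)=h(b)+u-b\ \text{ for }u\ge b,
\end{equation}
where $h'(b-)$ is the left derivative. For a closed set $S\subset\R$, let $\tau^b_S:=\inf\{t\ge0:Y^b_t\in S\}$. The set $S$ may be empty, in which case $\dist(\cdot,S)=\infty$ and $\tau^b_S=\infty$.

\begin{proposition}\label{prop:attain}
Let $b\ge y$, and let $S$ be a closed subset of $\R$ contained in $(-\infty,b)$. Suppose that $h$ is superharmonic, is harmonic on $K:=(-\infty,b)\setminus S$, equals $g$ on $S$, and satisfies \eqref{eq:barrier}. Then $h(x)\le J(x;D^b,\tau^b_S)$ for all $x\in\R$.
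\end{proposition}

\begin{proof}
Write $D=D^b$, $Y=Y^b$ and $\tau=\tau^b_S$. Suppose first that $x\le b$, and take $a=2\eps$. For $k\ge1$, $T_k$ is the first passage time of $X$ above $b+k\eps$. There are no positive jumps, so $X_{T_k}=b+k\eps$ when $T_k<\infty$. Therefore
\[
d_k=h(b-\eps)-h(b-2\eps)=:\eps\kappa_\eps ,
\]
and $\kappa_\eps\to1$ as $\eps\downarrow0$ by \eqref{eq:barrier}. We take $\eps\le1$ small enough that $\kappa_\eps>0$. Lemma~\ref{lem:rounding}(i) gives $Y-2\eps\le Z\le Y-\eps$, and hence $R\le e^{-A}$.

Fix $t>0$ and let
\[
\theta_\eps:=t\wedge\inf\{s\ge0:\dist(Y_s,S)<3\eps\}.
\]
For $s<\theta_\eps$ we have $Z_s\le b-\eps$ and $\dist(Z_s,S)\ge\eps$, so $Z_s\in K_{\eps/2}$. Thus \eqref{eq:telescope} is an equality at $\theta_\eps$. Together with $h\ge0$ and Lemma~\ref{lem:rounding}(ii), it yields
\begin{equation}\label{eq:lower}
h(x-2\eps)\le\E_x\left[e^{-A_{\theta_\eps}}h(Z_{\theta_\eps})+\kappa_\eps\Pi_{\theta_\eps}\right].
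\end{equation}

Let $\eps\downarrow0$ along a sequence. The times $\theta_\eps$ increase to some $\theta\le t\wedge\tau$. Since $X$ is quasi-left-continuous and $D$ is continuous, $Y_{\theta_\eps}\to Y_\theta$ a.s., and so $Z_{\theta_\eps}\to Y_\theta$ a.s. On $\{\theta<t\}$ we have $\dist(Y_{\theta_\eps},S)\le3\eps$, and therefore $Y_\theta\in S$. Hence $\theta=t\wedge\tau$. The variables in \eqref{eq:lower} are dominated by $C(1+X^*_t)$, so
\[
h(x)\le\E_x\left[e^{-A_{t\wedge\tau}}h(Y_{t\wedge\tau})+\Pi_{t\wedge\tau}\right]\le J(x;D,\tau)+e^{-rt}\,\E_x[h(Y_t)] .
\]
The second inequality holds because $\dif D$ has no atoms and $g(Y_\tau)=h(Y_\tau)\ge0$ on $\{\tau<\infty\}$. By \eqref{eq:moment}, the last term tends to zero as $t\to\infty$.

If $x>b$, the policy pays $x-b$ at time zero and continues from $b$. As $S$ is closed and $b\notin S$, we have $\tau>0$, so this payment is collected. Thus $J(x;D,\tau)=x-b+J(b;D,\tau)\ge x-b+h(b)=h(x)$.
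\end{proof}

We now recall the solution concept of \citet[Definitions~5.1 and~6.2]{XLXP26}. For a function $h$, set $S_h:=\{u:h(u)=g(u)\}$ and
\[
\Delta_yh(u):=\inf_{y\le z<u}\frac{h(u)-h(z)}{u-z}\quad(u>y),\qquad \Delta_yh(y):=\liminf_{u\downarrow y}\Delta_yh(u).
\]

\begin{definition}\label{def:solution}
A continuous function $h$ of at most affine growth is a \emph{regular barrier stochastic solution at $b>y$} if the following hold.
\begin{enumerate}
\item[(i)] The inequalities \eqref{eq:super} are satisfied.
\item[(ii)] For each $D\in\mathcal D^{\Mmark}(y)$ with $D_0=0$, the process $e^{-A^D}h(U^D)+\Pi^D$, stopped when $U^D$ leaves any given compact interval, is a uniformly integrable supermartingale.
\item[(iii)] The process $(M_{t\wedge\tau_I})_{t\ge0}$ is a uniformly integrable martingale for each compact interval
\[
I\subset\{u<y:h(u)>g(u)\}\cup\{u\ge y:h(u)>g(u),\ \Delta_yh(u)>1\}.
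\]
\item[(iv)] $S_h\subset(-\infty,b)$, $\Delta_yh>1$ on $[y,b)\setminus S_h$, and \eqref{eq:barrier} holds.
\item[(v)] The function $h$ is locally Lipschitz and piecewise $C^1$, and $\mathcal Lh=\omega h$ at all but finitely many points of $(-\infty,b)\setminus S_h$. If $\sigma=0$, this equation also holds at $b$. If $\sigma>0$, then $h$ is $C^1$ on $\R$, $C^2$ off a finite set, and locally a difference of convex functions.
\end{enumerate}
\end{definition}

The next result is Theorem~6.4 of \citet{XLXP26}, with weaker standing assumptions and without condition (v).

\begin{theorem}\label{thm:main}
Assume \textbf{(H.1)}--\textbf{(H.2)}, and let $\mathcal D^{\Mmark}(y)$ contain the zero strategy and all barrier strategies at levels above $y$. Let $h$ be a regular barrier stochastic solution at $b>y$ or, more generally, a continuous function of at most affine growth satisfying (i)--(iv) of Definition~\ref{def:solution}. Then
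\[
h(x)=V^{\Mmark}(x)=V(x),\qquad x\in\R,
\]
and $(D^b,\tau^b_{S_h})$ is optimal in $\mathcal D(y)\times\mathcal T$. In particular, any two such functions coincide, even if their barriers differ.
\end{theorem}

\begin{proof}
Condition (ii) with $D\equiv0$ shows that $h$ is superharmonic. The set $S_h$ is closed because $h$ and $g$ are continuous. By (i) and (iv), the set displayed in (iii) contains $(-\infty,b)\setminus S_h$, so $h$ is harmonic there. Proposition~\ref{prop:attain} and Theorem~\ref{thm:upper} now give
\[
h(x)\le J(x;D^b,\tau^b_{S_h})\le V^{\Mmark}(x)\le V(x)\le h(x).
\]
All these quantities are therefore equal. Uniqueness follows because $V$ depends on neither $h$ nor $b$.
\end{proof}

\begin{remark}
The proof uses only that $\omega$ is bounded, non-increasing and at least $r$. Theorem~\ref{thm:main} therefore holds for every such rate. It also holds when dividend strategies are merely adapted, since predictability was never used.
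\end{remark}

\section{Conclusion}\label{sec:conclusion}

The martingale properties that define a barrier stochastic solution, together with its slope conditions, are enough to identify it with the value function. Rounding the dividends reduces both the upper bound and attainment to one telescoping sum, and monotonicity of the killing rate compares the discount factors in each direction. The generator, local times and the distinction between the Gaussian and bounded-variation cases all drop out of the proof. The construction of explicit solutions from $\omega$-scale functions is a separate matter, for which we refer to \citet[Section~7]{XLXP26}.

\appendix

\section{Verification from generator inequalities}\label{app:generator}

\begin{proof}[Proof of Corollary~\ref{cor:generator}]
By Theorem~\ref{thm:upper}, it suffices to show that $h$ is superharmonic. We use a standard mollification, taken from the right. Let $\chi$ be a smooth probability density supported in $(0,1)$, and write $f_n(u):=\int f(u+v/n)\chi(v)\,\dif v$ for locally bounded measurable $f$. Since $\mathcal L$ commutes with translations, $\mathcal Lh_n\le(\omega h)_n$ everywhere. Thus
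\[
(\mathcal L-\omega)h_n\le w_n:=(\omega h)_n-\omega h_n .
\]
The functions $w_n$ are bounded on compact sets, uniformly in $n$. They tend to zero at every point, because $\omega$ is right-continuous. For a compact interval $I\ni x$, It\^o's formula for the smooth function $h_n$ shows that
\[
e^{-A^0_{t\wedge\tau_I}}h_n(X_{t\wedge\tau_I})-\int_0^{t\wedge\tau_I}e^{-A^0_s}w_n(X_s)\,\dif s
\]
is a local supermartingale. On $[0,t]$ its absolute value is at most $C(1+X^*_t)$, uniformly in $n$. Hence it is a supermartingale, and so is its limit $M_{t\wedge\tau_I}$.
\end{proof}

In Theorem~5.7 of \citet{XLXP26}, the function $h$ is locally Lipschitz, has at most affine growth and satisfies \eqref{eq:super}, and $\mathcal Lh\le\omega h$ holds classically off a finite set $\mathcal B$. If $\sigma=0$, the distribution $\mathcal Lh$ is a locally bounded function, so the inequality holds in the sense of distributions. If $\sigma>0$, they assume further that $h$ is $C^2$ off $\mathcal B$, is locally a difference of convex functions, and has $h'(u+)\le h'(u-)$ for $u\in\mathcal B$. Then $h''$ is a measure whose singular part consists of nonpositive atoms on $\mathcal B$, and the distributional inequality again follows. Their theorem is thus a special case of Corollary~\ref{cor:generator}.

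\end{document}
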